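\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\dist}{\operatorname{dist}_{\mathcal{X}^*}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Range}{\operatorname{Range}}

\begin{document}

\title[Randomized methods for GAVE without a gap]{Randomized iterative methods for generalized absolute value equations: Linear convergence without a singular value gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
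Xie, Qi, and Han proved that a randomized sketching method for the generalized absolute value equation (GAVE) $Ax-B|x|=b$ converges linearly when the smallest singular value of $A$ exceeds the norm of $B$, both measured in a metric set by the sketching distribution. We remove this gap condition. For any nondegenerate sketching distribution, we give a method that uses one sketch per step and converges linearly on every square GAVE that is uniquely solvable for all right-hand sides. The method also covers every non-square GAVE satisfying the singular value criterion of Xie, Qi, and Han for solvability, without knowing the preconditioner in that criterion. Together with a multilevel variant, it solves all these systems in $\widetilde O(\mu^{-2}\log(1/\varepsilon))$ sketch operations, where $1/\mu$ is an explicit error bound constant. The exponent $2$ is optimal. For row sampling, this extends the Strohmer--Vershynin bound for the randomized Kaczmarz method, up to logarithms, to all P-matrix linear complementarity problems. For square and underdetermined systems, we also find the threshold up to which the original iteration is stable for all sketching distributions.
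\end{abstract}

\maketitle

\section{Introduction}

Given $A,B\in\R^{m\times n}$ and $b\in\R^m$, the generalized absolute value equation (GAVE) asks for a vector $x\in\R^n$ with
\begin{equation}\label{GAVE}
F(x):=Ax-B|x|-b=0,
\end{equation}
where the absolute value is taken entrywise. This model contains linear systems and linear complementarity problems (LCP), and it is NP-hard in general \cite{Man07}. Xie, Qi, and Han \cite{XQH} proposed the iteration
\begin{equation}\label{RIM}
x^{k+1}=x^k-\alpha A^\top S_kS_k^\top F(x^k),
\end{equation}
in which the $S_k$ are independent copies of a random sketching matrix $S$, scaled so that $S^\top A$ has norm one. Put $H=\E[SS^\top]$. Their main convergence result \cite[Theorem 4.1(ii)]{XQH} gives a linear rate for a solvable GAVE under the \emph{gap condition}
\begin{equation}\label{gap}
\sigma_n(H^{\frac12}A)>\|H^{\frac12}B\|.
\end{equation}
Part (i) of that theorem gives a convergent subsequence when the two sides are equal. Part (iii) allows a deficit in \eqref{gap} if a large enough error bound constant makes up for it.

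Condition \eqref{gap} is much stronger than the solvability conditions in the same paper. It depends on the sketching distribution, and it excludes all systems with $m<n$. Moreover, \eqref{RIM} can diverge for every step size on a triangular $2\times2$ system (Section \ref{sec:example}).

We close the distance between solvability and convergence by sketching a lifted problem. Let $z$ stand in for $|x|$, and let $\Pi$ be the projection onto the convex cone $\{(x,z):z\ge|x|\}$. Our basic iteration is
\begin{equation}\label{LRIM-intro}
\begin{pmatrix}x^{k+1}\\ z^{k+1}\end{pmatrix}
=\Pi\begin{pmatrix}(1+\alpha\rho)x^k-\alpha A^\top S_kS_k^\top(Ax^k-Bz^k-b)\\[2pt]
(1-\alpha\rho)z^k+\alpha B^\top S_kS_k^\top(Ax^k-Bz^k-b)\end{pmatrix},
\end{equation}
where $\rho>0$ is a penalty parameter and the sketches are now scaled against $[A,\,-B]$.

\subsection{Our contribution}
We work under either of two conditions. Neither involves the sketching distribution.
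\begin{itemize}
\item[(C1)] $m\le n$, and $A+BD$ has rank $m$ for every diagonal $D$ with entries in $[-1,1]$.
\item[(C2)] $m\ge n$, the GAVE is solvable, and $\sigma_n(MA)>\|MB\|$ for some $M\in\R^{m\times m}$.
\end{itemize}
For $m=n$, (C1) is necessary and sufficient for unique solvability for all $b$ \cite{WS21}. The two conditions include every case of the solvability results \cite[Theorems 3.2 and 3.5]{XQH}, and \eqref{gap} is the case $M=H^{\frac12}$ of (C2). Each condition comes with an error bound constant $1/\mu$, defined in Section \ref{sec:EB}.

\begin{itemize}
\item[1.] Under (C1) or (C2), iteration \eqref{LRIM-intro} converges linearly from every starting point, for every admissible sketching distribution, with the fixed step size $\alpha=1/4$; see Theorem \ref{thm:lifted}. The matrix $M$ is not an input. Under (C2) the convergence factor is $1-\mu^2/16$. Under (C1) it contains a further constant that measures the size of the nonlinear term.
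\item[2.] A multilevel variant removes that constant; see Theorem \ref{thm:multi}. Thus $\widetilde O(\mu^{-2}\log(1/\varepsilon))$ sketch operations suffice under either condition, while $\Omega(\mu^{-2})$ sketches are necessary in the worst case; see Proposition \ref{prop:lower}. For a square system and row sampling, the bound is
\[
\widetilde O\Big((\|A\|_F^2+\|B\|_F^2)\max_D\|(A+BD)^{-1}\|^2\,\log(1/\varepsilon)\Big)
\]
row operations. When $B=0$ this is the bound of Strohmer and Vershynin \cite{SV09}, up to logarithms.
\item[3.] We sharpen the theory of the unchanged iteration \eqref{RIM}; see Theorem \ref{thm:original}. For $m\le n$ we find the exact threshold for its stability under all sketching distributions. When equality holds in \eqref{gap}, we show that the whole sequence converges almost surely, and at a linear rate.
\end{itemize}

\subsection{Related work}

\subsubsection{Solvability and error bounds}
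Zamani and Hlad\'ik \cite{ZH23} obtained global error bounds for $B=I$, and \cite{XQH} extended them to GAVE with $m\ge n$. Our constant $\mu$ is taken from these bounds. Chen, Li, and Li \cite{CLL24} treated underdetermined systems under contraction conditions such as $\|A^\dagger B\|<1$.

\subsubsection{Deterministic methods}
Alcantara, Chen, and Tam \cite{ACT23} applied alternating projections to a lifted form of \eqref{GAVE}. Alcantara and Lee \cite{AL22} proved global convergence of related methods for P-matrix LCPs, with a local linear rate. The closest work is that of Xiao, Zhang, and Zhong \cite{XZZ26}. They show under (C1) that every stationary point of a least-squares problem over the complementarity set is a solution, and they obtain linear convergence of a projected gradient method from error bounds. So deterministic convergence under (C1) is known. These methods use the full matrices in every step. Our results concern methods that use a few sketches, for instance single rows, per step.

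\subsubsection{Stochastic and coordinate methods}
The randomized Kaczmarz method \cite{SV09} was extended to general sketches in \cite{GR15} and to GAVE in \cite{XQH}. Chen, Zhang, Han, and Xie \cite{CZHX26} added a Polyak step size to \eqref{RIM}. Their convergence factor is below one only under a singular value gap. Wang and Xia \cite{WX26} gave a coordinate method for monotone equations with $B=I$, with a linear rate under strong monotonicity. We know of no earlier sketching method that converges under (C1) or (C2) alone.

\subsubsection{Sources of the techniques}
Our penalty function belongs to the family of bound-constrained reformulations of the LCP in \cite{FMS95,AM98}. We analyze \eqref{LRIM-intro} by the Moreau envelope argument of Davis and Drusvyatskiy \cite{DD19}, combined with an inequality of Polyak--{\L}ojasiewicz type \cite{KNS16}. The inner step of the multilevel method is the Kaczmarz method for ridge regression; see \cite{HNR17}. Row samples of geometrically growing size appear in \cite{CLM15}, and our sum over levels resembles additive multilevel preconditioning \cite{BPX90}. The new ingredient is a sum of ridge-regularized sketches that dominates the full least-squares term up to logarithms, and whose gradient can be followed with one Kaczmarz step per level.

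\subsection{Organization}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:EB} proves error bounds for the GAVE and for its lifted form. Section \ref{sec:methods} states the algorithms and the convergence theorems, and Section \ref{sec:special} specializes them. Section \ref{sec:conclusion} lists some open questions. The proofs of the three convergence theorems are in the appendix.

\section{Basic definitions and preliminaries}\label{sec:prelim}

\subsection{Basic definitions}
The symbol $\|\cdot\|$ means the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a matrix $C$, we write $\sigma_i(C)$ for its $i$-th largest singular value and $C^\dagger$ for its pseudoinverse. If $C\succeq0$, then $\|v\|_C^2=v^\top Cv$. The set of diagonal matrices with entries in $[-1,1]$ is $[-I_n,I_n]$. The solution set of \eqref{GAVE} is $\X$, and $\dist$ is the distance to it. The notation $\widetilde O$ hides powers of $\log(n/(\mu\delta))$, where $\delta$ is a failure probability.

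For the lifted variable $w=(x,z)\in\R^{2n}$ we put
\[
T=[A,\ -B],\qquad r(w)=Tw-b,\qquad R=\operatorname{diag}(-I_n,I_n),\qquad \K=\{(x,z):z\ge|x|\}.
\]
Let $\mathcal N(w)$ be the normal cone of $\K$ at $w$. The projection onto $\K$ is
\[
\Pi(x,z)=(s-t,\,s+t),\qquad s=\tfrac12\max\{z+x,0\},\quad t=\tfrac12\max\{z-x,0\}.
\]
For a sketch $S\in\R^{m\times q}$, a \emph{sketch operation} consists of one evaluation of $S^\top r(\cdot)$, one product with $T^\top S$, and $O(n+q)$ further arithmetic operations.

\subsection{Some useful facts}
Except where we discuss iteration \eqref{RIM}, the following assumption is in force.

\begin{assumption}\label{ass}
The random matrix $S\in\R^{m\times q}$ satisfies $\|S^\top T\|\le1$ almost surely, and $H=\E[SS^\top]$ is finite and positive definite.
\end{assumption}

Any distribution with $\E[SS^\top]\succ0$ takes this form once each nonzero $S$ is divided by $\max\{\|S^\top T\|,\eta\|S\|\}$, for a fixed $\eta>0$. Put $Z=T^\top SS^\top T$ and $\bar Z=\E[Z]=T^\top HT$. The assumption gives
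\begin{equation}\label{basic}
0\preceq Z\preceq I,\qquad \|H^{\frac12}T\|\le1,\qquad \E\|T^\top SS^\top y\|^2\le\|y\|_H^2\quad(y\in\R^m).
\end{equation}
Since $F(x)=r(x,|x|)=r(x,z)+B(z-|x|)$, it follows that
\begin{equation}\label{Lip}
\|F(x)-F(x')\|_H\le\sqrt2\,\|x-x'\|,\qquad \|F(x)\|_H\le\|r(x,z)\|_H+\big\|z-|x|\big\|.
\end{equation}
The next lemma is a standard use of the matrix supermartingale method \cite{Tro11,Tro12}.

\begin{lemma}\label{lem:chernoff}
Let $0<\delta\le1/2$ and $\Lambda=\ln(2n/\delta)$, and let $Z_1,Z_2,\ldots$ be independent copies of $Z$. With probability at least $1-\delta$,
\begin{equation}\label{event}
\frac j2\bar Z\preceq\sum_{i=1}^jZ_i+\Lambda I\qquad\text{for all }j\ge1.
\end{equation}
\end{lemma}

\begin{proof}
For a fixed symmetric matrix $Y$ and a bounded random symmetric matrix $X$, we have $\E\tr e^{Y+X}\le\tr e^{Y+\log\E e^X}$ by \cite[Corollary 3.3]{Tro12}. Since $e^{-t}\le1-t/2$ on $[0,1]$,
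\[
\log\E e^{-Z}\preceq\E e^{-Z}-I\preceq-\bar Z/2.
\]
The trace exponential is monotone, so $\tr\exp(\frac j2\bar Z-\sum_{i\le j}Z_i)$ is a nonnegative supermartingale with initial value $2n$. By Ville's inequality it stays below $2n/\delta=e^\Lambda$ with probability at least $1-\delta$. This implies \eqref{event}.
\end{proof}

\section{Solvability and error bounds}\label{sec:EB}

\subsection{The constant $\mu$}
Under (C1) we define
\begin{equation}\label{mu1}
\mu=\min_{D\in[-I_n,I_n]}\sigma_m\big(H^{\frac12}(A+BD)\big),\qquad
\chi=\max_{D\in[-I_n,I_n]}\|(A+BD)^\dagger B\|.
\end{equation}
Under (C2) we take any admissible $M$, scale it so that $M^\top M\preceq H$, and define
\begin{equation}\label{mu2}
\sigma=\sigma_n(MA),\qquad\beta=\|MB\|,\qquad\mu=\sigma-\beta.
\end{equation}
By \eqref{basic} we have $\sigma\le1$, and $0<\mu\le1$ in both cases. If $J$ has full row rank, then $J^\dagger B=(H^{\frac12}J)^\dagger H^{\frac12}B$. Hence $\chi\le1/\mu$.

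For $m\ge n$ the following statement is essentially \cite[Corollaries 3.10 and 3.12]{XQH}. For $m<n$ it is an instance of the usual variational proof of metric regularity.

\begin{proposition}\label{prop:EB}
Under (C1) the GAVE is solvable for every $b$. Under (C2) it has exactly one solution. In both cases,
\begin{equation}\label{EB}
\mu\dist(x)\le\|F(x)\|_H\le\sqrt2\,\dist(x)\qquad\text{for all }x\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
Assume (C1). Fix $x$ and $0<\mu'<\mu$, and let $y$ minimize the coercive function $\|F(y)\|_H+\mu'\|y-x\|$. If $F(y)\ne0$, the sum and chain rules for generalized gradients \cite{Cla83} give $D\in[-I_n,I_n]$ with $\|(A+BD)^\top HF(y)\|\le\mu'\|F(y)\|_H$. This contradicts \eqref{mu1}. So $y\in\X$, and minimality gives $\mu'\|y-x\|\le\|F(x)\|_H$. Letting $\mu'\uparrow\mu$ proves the lower bound.

Under (C2), every $x^*\in\X$ satisfies $\|F(x)\|_H\ge\|MF(x)\|\ge(\sigma-\beta)\|x-x^*\|$. This gives both uniqueness and the lower bound. The upper bound follows from \eqref{Lip}.
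\end{proof}

\subsection{Error bounds for the lifted problem}
For $W\succ0$ and $\rho>0$, consider
\begin{equation}\label{penalty}
\min_{w=(x,z)\in\K}\ f_{W,\rho}(w):=\frac12\|r(w)\|_W^2+\frac\rho2\big(\|z\|^2-\|x\|^2\big).
\end{equation}
The gradient is $\nabla f_{W,\rho}(w)=T^\top Wr(w)+\rho Rw$. On $\K$ we have
\begin{equation}\label{slack}
\big\|z-|x|\big\|^2\le\|z\|^2-\|x\|^2.
\end{equation}
So $f_{W,\rho}\ge0$ on $\K$, and its zeros there are the points $(x^*,|x^*|)$ with $x^*\in\X$. Under (C1) this function need not be convex, but its value is controlled by the violation of the optimality conditions. Under (C2) it is strongly convex for small $\rho$.

\begin{theorem}\label{thm:PL}
\begin{itemize}
\item[(i)] Assume (C1), and let $W\succeq\gamma H$ with $\gamma>0$. For all $\rho>0$, $w\in\K$, and $e\in\nabla f_{W,\rho}(w)+\mathcal N(w)$,
\[
\|r(w)\|_W^2\le\frac{2\|e\|^2}{\gamma\mu^2},\qquad
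f_{W,\rho}(w)\le\left(\frac1{\gamma\mu^2}+\frac{(1+\chi)^2}{\rho}\right)\|e\|^2.
\]
\item[(ii)] Assume (C2). If $0<\rho\le(\sigma^2-\beta^2)/2$, then $\bar Z+\rho R\succeq\rho\frac{\sigma-\beta}{\sigma+\beta}I$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We select a diagonal matrix from the normal vector, as is done for exact stationary points in \cite[Theorem 4]{XZZ26}. Put $r=r(w)$, $u=A^\top Wr$, and $v=B^\top Wr$. The cone $\K$ is a product of $n$ planar cones, and the $j$-th planar component of $e$ is
\begin{equation}\label{ej}
e_j=(u_j,-v_j)+\rho(-x_j,z_j)+\nu_j,
\end{equation}
where $\nu_j$ is a normal vector of the $j$-th cone.

If $z_j>0$, put $t_j=x_j/z_j$. Then $\nu_j$ is a multiple of $(t_j,-1)$, and it is zero when $z_j>|x_j|$. If $z_j=0$, then $x_j=0$, and we can choose $t_j\in[-1,1]$ so that $\nu_j$ is a multiple of $(t_j,-1)$. In all cases the last two terms of \eqref{ej} are orthogonal to $(1,t_j)$. Hence $u_j-t_jv_j=\langle e_j,(1,t_j)\rangle$. With $J=A-B\operatorname{diag}(t)$, this gives
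\[
\|J^\top Wr\|\le\sqrt2\,\|e\|.
\]
On the other hand, $\|J^\top Wr\|^2\ge\mu^2\|Wr\|_{H^{-1}}^2\ge\gamma\mu^2\|r\|_W^2$, because $H^{-1}\succeq\gamma W^{-1}$. The first inequality follows.

Since $JJ^\dagger=I$, we have $v=(J^\dagger B)^\top J^\top Wr$, so $\|v\|\le\sqrt2\chi\|e\|$. When $z_j>|x_j|$, the second entry of $e_j$ equals $\rho z_j-v_j$. Therefore
\[
\|z\|^2-\|x\|^2\le\sum_{j:\,z_j>|x_j|}z_j^2\le\frac{(\|e\|+\|v\|)^2}{\rho^2}\le\frac{2(1+\chi)^2}{\rho^2}\|e\|^2.
\]
Together with the first inequality, this proves the second.

(ii) Let $\rho_0=(\sigma^2-\beta^2)/2$. For $d=(u,v)\in\R^{2n}$, put $s=\|u\|$ and $t=\|v\|$. Then $\|d\|_{\bar Z}\ge\|M(Au-Bv)\|\ge\sigma s-\beta t$. If $\sigma s\ge\beta t$, then
\[
d^\top(\bar Z+\rho_0R)d\ge(\sigma s-\beta t)^2+\rho_0(t^2-s^2)
=\frac{\mu^2}2(s^2+t^2)+\sigma\beta(s-t)^2.
\]
If $\sigma s<\beta t$, then $s<t$, so $\sigma s^2\le\beta t^2$, and
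\[
d^\top(\bar Z+\rho_0R)d\ge\rho_0(t^2-s^2)=\frac{\mu^2}2(s^2+t^2)+\mu(\beta t^2-\sigma s^2).
\]
Thus $\bar Z+\rho_0R\succeq\frac{\mu^2}2I$. For $\rho\le\rho_0$, the claim follows from $\bar Z+\rho R\succeq\frac{\rho}{\rho_0}(\bar Z+\rho_0R)$.
\end{proof}

\section{Randomized iterative methods for GAVE}\label{sec:methods}

\subsection{The lifted method}
Algorithm \ref{alg:lifted} is the projected stochastic gradient method for \eqref{penalty} with $W=H$. It is iteration \eqref{LRIM-intro}, and each step is one sketch operation.

\begin{algorithm}[htpb]
\caption{Lifted randomized iterative method}\label{alg:lifted}
\begin{algorithmic}[1]
\Require $A,B,b$, a sketching distribution, $\alpha,\rho>0$, and $x^0\in\R^n$.
\State Set $w^0=(x^0,|x^0|)$.
\For{$k=0,1,\ldots$}
\State Draw an independent sketch $S_k$.
\State $w^{k+1}=\Pi\big(w^k-\alpha(T^\top S_kS_k^\top r(w^k)+\rho Rw^k)\big)$.
\EndFor
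\Ensure The first half $x^k$ of $w^k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lifted}
Let Assumption \ref{ass} hold, and run Algorithm \ref{alg:lifted} with $0<\alpha\le1/4$.
\begin{itemize}
\item[(i)] If (C1) holds and $0<\rho\le\mu^2/8$, then
\[
\E[\dist(x^k)^2]\le\frac6{\rho\mu^2}\left(1-\frac{\alpha\rho}{12(1+\chi)^2}\right)^k\dist(x^0)^2.
\]
\item[(ii)] If (C2) holds and $0<\rho\le(\sigma^2-\beta^2)/4$, then the solution $x^*$ satisfies
\[
\E\|x^k-x^*\|^2\le2\left(1-\alpha\rho\,\frac{\sigma-\beta}{\sigma+\beta}\right)^k\|x^0-x^*\|^2.
\]
\end{itemize}
In both cases $x^k$ converges almost surely to a solution. With the largest permitted $\alpha$ and $\rho$, the two factors are $1-\mu^2/(384(1+\chi)^2)$ and $1-\mu^2/16$.
\end{theorem}

\subsection{The multilevel method}
The constant $\chi$ can be of order $1/\mu$, and then Theorem \ref{thm:lifted}(i) requires about $\mu^{-4}$ steps. By Theorem \ref{thm:PL}(i), taking $\rho=1$ would remove this loss. However, our analysis of Algorithm \ref{alg:lifted} needs $\alpha\rho=O(\mu^2)$ to control the sketching noise.

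We therefore replace $H$ by a weight whose gradient is easier to follow. Draw sketches $S_1,\ldots,S_N$ once, where $N=2^{L-1}$. For $\ell=0,\ldots,L-1$, define
\begin{equation}\label{levels}
U_\ell=[S_1,\ldots,S_{2^\ell}],\qquad T_\ell=U_\ell^\top T,\qquad C_\ell=I+T_\ell T_\ell^\top,\qquad W_\ell=U_\ell C_\ell^{-1}U_\ell^\top,
\end{equation}
and let
\begin{equation}\label{W}
W=\sum_{\ell=0}^{L-1}2^{-\ell}W_\ell.
\end{equation}
These matrices are never formed. Instead, level $\ell$ keeps an estimate $g_\ell$ of $T^\top W_\ell r(w^k)$ and improves it by one Kaczmarz step per iteration. This estimate lags by about $2^\ell$ iterations, which the weight $2^{-\ell}$ offsets. Lemma \ref{lem:multi} shows that $W$ still dominates $H$ up to logarithms.

\begin{algorithm}[htpb]
\caption{Multilevel lifted randomized iterative method}\label{alg:multi}
\begin{algorithmic}[1]
\Require $A,B,b$, a sketching distribution, an integer $L\ge1$, and $x^0\in\R^n$.
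\State Draw independent sketches $S_1,\ldots,S_N$, where $N=2^{L-1}$.
\State Set $w^0=(x^0,|x^0|)$, $g_\ell=0\in\R^{2n}$, and $y_{\ell,i}=0\in\R^q$ for $0\le\ell<L$, $1\le i\le2^\ell$.
\For{$k=0,1,\ldots$}
\State $w^{k+1}=\Pi\Big(w^k-\frac1{12L}\big(\sum_{\ell=0}^{L-1}2^{-\ell}g_\ell+Rw^k\big)\Big)$.
\For{$\ell=0,\ldots,L-1$}
\State Choose $i\in\{1,\ldots,2^\ell\}$ uniformly and independently.
\State $h=\frac12\big(S_i^\top r(w^{k+1}-g_\ell)-y_{\ell,i}\big)$.
\State $y_{\ell,i}\gets y_{\ell,i}+h$ and $g_\ell\gets g_\ell+T^\top S_ih$.
\EndFor
\EndFor
\Ensure The first half $x^k$ of $w^k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:multi}
Let Assumption \ref{ass} and (C1) hold. Let $0<\delta\le1/2$ and $\Lambda=\ln(2n/\delta)$, and run Algorithm \ref{alg:multi} with $L=1+\lceil\log_2(4\Lambda/\mu^2)\rceil$. With probability at least $1-\delta$ over $S_1,\ldots,S_N$, the following holds for all $b$, $x^0$, and $k$:
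\[
\E\big[\dist(x^k)^2\mid S_1,\ldots,S_N\big]\le\frac{204\Lambda L}{\mu^2}\left(1-\frac{\mu^2}{1400\Lambda L^2}\right)^k\dist(x^0)^2.
\]
On the same event, $x^k$ converges almost surely to a solution.
\end{theorem}

An iteration costs $L$ sketch operations. So the expected squared distance is reduced by a factor $\varepsilon\in(0,1)$ after
\[
O\left(\frac{\Lambda L^3}{\mu^2}\log\frac{\Lambda}{\mu\varepsilon}\right)
\]
sketch operations. The method stores $N<8\Lambda/\mu^2$ sketches and $O(nL+qN)$ numbers. The theorem and its proof remain valid if $\mu$ is replaced throughout by any positive lower bound.

The power of $\mu$ cannot be lowered, even with unlimited computation.

\begin{proposition}\label{prop:lower}
For each of (C1) and (C2) and each $p\in(0,1/2]$, there are $A$, $B$, and a distribution satisfying Assumption \ref{ass} with $\mu^2=p$ and the following property. Suppose an algorithm sees $b$ only through $k\le1/(2\mu^2)$ independent pairs $(S_i,S_i^\top b)$. Then for some $b$ with a unique solution $x^*\neq0$, its output $x$ satisfies $\|x-x^*\|\ge\|x^*\|/3$ with probability at least $1/4$.
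\end{proposition}

\begin{proof}
Let $S=(1,0)^\top$ with probability $1-p$ and $S=(0,1)^\top$ with probability $p$. Then $H=\operatorname{diag}(1-p,p)$. For (C1), take $A=I_2$, $B=0$, and $b=x^*=(0,t)^\top$. For (C2), take
\[
A=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix},\quad
B=\frac1{\sqrt2}\begin{bmatrix}1\\-1\end{bmatrix},\quad
b=\begin{bmatrix}0\\ \sqrt2\,t\end{bmatrix},\quad
M=\frac1{\sqrt2}\begin{bmatrix}\sqrt{1-p}&\sqrt p\\0&0\end{bmatrix}.
\]
Here $x^*=t$ for $t>0$, and $M^\top M\preceq H$. Also $\sigma=(\sqrt{1-p}+\sqrt p)/2$ and $\beta=(\sqrt{1-p}-\sqrt p)/2$. So $\mu^2=p$ in both examples.

With probability at least $1-kp\ge1/2$, the second equation is never sampled. On this event the output has the same law for $t=1$ and $t=2$. No point has relative error below $1/3$ for both values. Hence the algorithm fails with probability at least $1/4$ for one of them.
\end{proof}

\begin{remark}
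Suppose that \eqref{gap} holds, and take $M=H^{\frac12}$. Apart from the different scaling of $S$, the factor in \cite[Theorem 4.1(ii)]{XQH} is then $1-(\sigma^2-\beta^2)$. Its distance from one has the same order as in Theorem \ref{thm:lifted}(ii) if $\beta\le\sigma/2$, and it is larger if $\beta/\sigma$ is close to one. In the latter case \eqref{RIM} keeps the better guarantee. That faster rate cannot extend to all of (C2): in the example above, $\sigma^2-\beta^2\ge\mu/\sqrt2$, yet $\Omega(\mu^{-2})$ sketches are needed.
\end{remark}

\subsection{The range of the original iteration}
We return to \eqref{RIM}. Here a distribution is called \emph{admissible} if $\|S^\top A\|\le1$ almost surely and $H=\E[SS^\top]$ is finite and positive definite. When $A$ has full row rank, define
\[
\omega=\max\big\{\langle|A^\top y|,|B^\top y|\rangle:\ \|A^\top y\|=1\big\}.
\]
We have $\omega\le\|A^\dagger B\|\le\|MB\|/\sigma_m(MA)$ for every nonsingular $M$. So for $m=n$, the condition $\omega<1$ holds as soon as \eqref{gap} holds for a single distribution.

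\begin{theorem}\label{thm:original}
Let $\{x^k\}$ be generated by \eqref{RIM}.
\begin{itemize}
\item[(i)] Suppose $\operatorname{rank}A=m$ and $\omega<1$. For all $b$ and $x^0$, the set $x^0+\Range(A^\top)$ contains exactly one solution $x^*$. For every admissible distribution there is $\alpha_0>0$, independent of $b$ and $x^0$, such that for $0<\alpha\le\alpha_0$ and $s=\sigma_m(H^{\frac12}A)$,
\[
\E\|x^k-x^*\|^2\le s^{-2}\big(1-\alpha(1-\omega)s^2\big)^k\|x^0-x^*\|^2.
\]
\item[(ii)] Suppose $\operatorname{rank}A=m$ and $\omega>1$. There are an admissible one-point distribution, a vector $b$, a solution $x^*$, and a point $\bar x\notin\X$ such that, for every $\alpha>0$, the iteration reaches $\bar x$ from starting points arbitrarily close to $x^*$. In particular, no bound $\dist(x^k)\le C\dist(x^0)$ holds for all $k$ and $x^0$.
\item[(iii)] Suppose $m\ge n$, $\X\ne\emptyset$, the distribution is admissible, $\sigma_n(H^{\frac12}A)\ge\|H^{\frac12}B\|$, and $0<\alpha<1$. There is a constant $\theta<1$, independent of $x^0$, such that almost surely $x^k$ converges to some $x^\infty\in\X$ and $\limsup_k\|x^k-x^\infty\|^{1/k}\le\theta$.
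\end{itemize}
\end{theorem}

\section{Special cases: Examples}\label{sec:special}

\subsection{Lifted Kaczmarz methods}
Assume that $T$ has no zero row. Choose row $i$ with probability $\|T_{i,:}\|^2/\|T\|_F^2$, and let $S$ be the $i$-th unit vector divided by $\|T_{i,:}\|$. Then $H=I/\|T\|_F^2$, a sketch is stored as one index, and a sketch operation takes $O(n)$ time. For a square system satisfying (C1),
\[
\mu^{-2}=c^2\big(\|A\|_F^2+\|B\|_F^2\big),\qquad c:=\max_{D\in[-I_n,I_n]}\|(A+BD)^{-1}\|.
\]
Theorem \ref{thm:multi} now gives the count of row operations stated in the introduction. For $B=I$, the constant $c$ is the condition number of \cite{ZH23}.

The deterministic choice $S=I/\|T\|$ gives $\mu^{-2}=c^2\|T\|^2$, but each sketch operation then reads $n$ rows. Row sampling improves the bound by the factor $n\|T\|^2/\|T\|_F^2$, which lies between $1$ and $n$. In particular, if $c\|T\|_F=O(\sqrt n)$, the total time is $\widetilde O(n^2\log(1/\varepsilon))$.

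For a system satisfying (C2), Theorem \ref{thm:lifted}(ii) gives
\[
O\left(\frac{(\|A\|_F^2+\|B\|_F^2)\,\|M\|^2}{(\sigma_n(MA)-\|MB\|)^2}\,\log\frac2\varepsilon\right)
\]
row operations. The preconditioned matrices $MA$ and $MB$ are never needed.

\subsection{P-matrix linear complementarity problems}
Let $Q\in\R^{n\times n}$ have positive principal minors. The LCP $v=Qu+a$, $u,v\ge0$, $u^\top v=0$ has a unique solution for each $a$. Under $u=\max\{x,0\}$ and $v=\max\{-x,0\}$, it becomes the GAVE with $A=(Q+I)/2$, $B=(I-Q)/2$, and $b=-a$. So (C1) holds, and
\[
c=\max\big\{\|(I-E+QE)^{-1}\|:\ E\text{ diagonal},\ 0\preceq E\preceq I\big\}
\]
is the error bound constant of Chen and Xiang \cite{CX06} for $Q^\top$. Algorithm \ref{alg:multi} solves the LCP with $\widetilde O\big(c^2(\|Q\|_F^2+n)\log(1/\varepsilon)\big)$ row operations. Taking $E=0$ shows that $\chi\ge\|I-Q\|/2$. Thus the factor removed by the multilevel method is at least of order $\|Q\|^2$ here.

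\subsection{A system on which the original Kaczmarz iteration diverges}\label{sec:example}
Let
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&5\\0&0\end{bmatrix},\qquad b=0.
\]
Since $\det(A+BD)=1$ for all diagonal $D$, Theorems \ref{thm:lifted} and \ref{thm:multi} apply. The Kaczmarz method of \cite[Section 5.3]{XQH} satisfies $\E[x^{k+1}\mid x^k]=x^k-\frac\alpha3A^\top F(x^k)$. For the linear function $\psi(x)=2x_2-x_1$,
\[
\psi(A^\top F(x))=x_1+3x_2-5|x_2|\le-\psi(x).
\]
Hence $\E[\psi(x^k)]\ge(1+\alpha/3)^k\psi(x^0)$. If $\psi(x^0)>0$, the mean diverges exponentially for every $\alpha>0$. The same is true with the Polyak step size, which reduces to a constant step size for single rows \cite[Remark 3.1]{CZHX26}.

\section{Concluding remarks}\label{sec:conclusion}
Sketching methods for GAVE need no singular value gap. For square systems, unique solvability for all right-hand sides is enough. Under (C1) and (C2), the number of sketch operations depends on the error bound constant as it does for linear systems, up to logarithms.

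Our results are theoretical, and we have not tried to optimize the constants. The parameters $\rho$ and $L$ require a lower bound on $\mu$, so adaptive choices would be useful. We do not know whether a factor $1-\Omega(\mu^2)$ is possible under (C1) with fresh sketches and $O(n)$ memory. Finally, our lifted methods are not shown to cover overdetermined systems outside (C2). For some of these, \cite[Theorem 4.1(iii)]{XQH} or Theorem \ref{thm:original}(iii) applies.

\begin{thebibliography}{99}
\bibitem{ACT23} J. H. Alcantara, J.-S. Chen, and M. K. Tam. Method of alternating projections for the general absolute value equation. \emph{J. Fixed Point Theory Appl.}, 25, 2023. arXiv:2106.03268.
\bibitem{AL22} J. H. Alcantara and C.-p. Lee. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets. arXiv:2202.10052, 2022.
\bibitem{AM98} R. Andreani and J. M. Mart\'inez. On the solution of the extended linear complementarity problem. \emph{Linear Algebra Appl.}, 281:247--257, 1998.
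\bibitem{BPX90} J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55:1--22, 1990.
\bibitem{CLL24} C. Chen, X. Li, and R.-C. Li. Solutions for underdetermined generalized absolute value equations. arXiv:2405.16172, 2024.
\bibitem{CZHX26} J. Chen, Q. Zhang, D. Han, and J. Xie. Randomized iterative methods with Polyak step-size for solving generalized absolute value equations. arXiv:2608.00952, 2026.
\bibitem{CX06} X. Chen and S. Xiang. Computation of error bounds for P-matrix linear complementarity problems. \emph{Math. Program.}, 106:513--525, 2006.
\bibitem{Cla83} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{CLM15} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.
\bibitem{DD19} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239, 2019.
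\bibitem{FMS95} A. Friedlander, J. M. Mart\'inez, and S. A. Santos. Solution of linear complementarity problems using minimization with simple bounds. \emph{J. Global Optim.}, 6:253--267, 1995.
\bibitem{GR15} R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36:1660--1690, 2015.
\bibitem{HNR17} A. Hefny, D. Needell, and A. Ramdas. Rows versus columns: Randomized Kaczmarz or Gauss--Seidel for ridge regression. \emph{SIAM J. Sci. Comput.}, 39:S528--S542, 2017.
\bibitem{KNS16} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. arXiv:1608.04636, 2016.
\bibitem{Man07} O. L. Mangasarian. Absolute value programming. \emph{Comput. Optim. Appl.}, 36:43--53, 2007.
\bibitem{Rob81} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.}, 14:206--214, 1981.
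\bibitem{SV09} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{Tro11} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16:262--270, 2011.
\bibitem{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{WX26} H. Wang and Y. Xia. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346, 2026.
\bibitem{WS21} S.-L. Wu and S.-Q. Shen. On the unique solution of the generalized absolute value equation. \emph{Optim. Lett.}, 15:2017--2024, 2021.
\bibitem{XZZ26} L. Xiao, W. Zhang, and J. Zhong. A safeguarded projected-gradient framework for complementarity constrained least squares problems. arXiv:2607.20786, 2026.
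\bibitem{XQH} J. Xie, H.-D. Qi, and D. Han. Randomized iterative methods for generalized absolute value equations: Solvability and error bounds. \emph{SIAM J. Optim.}, 35:1731--1760, 2025. Statement numbers refer to arXiv:2405.04091.
\bibitem{ZH23} M. Zamani and M. Hlad\'ik. Error bounds and a condition number for the absolute value equations. \emph{Math. Program.}, 198:85--113, 2023.
\end{thebibliography}

\section{Appendix. Proof of the main results}

\subsection{Proof of Theorem \ref{thm:lifted}}
Write $f=f_{H,\rho}$. In the one-step estimates, $w=w^k$ and $w^+=w^{k+1}$, and expectations are conditional on $w$.

\begin{proof}[Proof of (i)]
Define the Moreau envelope
\[
\Phi(w)=\min_{v\in\K}\big\{f(v)+\rho\|v-w\|^2\big\}.
\]
The objective is strongly convex, since $\nabla^2f\succeq-\rho I$. Let $\hat w=(\hat x,\hat z)$ be its minimizer, and put $d=w-\hat w$ and $\hat r=r(\hat w)$. The optimality condition is $2\rho d\in\nabla f(\hat w)+\mathcal N(\hat w)$. Theorem \ref{thm:PL}(i) with $\gamma=1$ gives
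\begin{equation}\label{env}
\|\hat r\|_H^2\le\frac{8\rho^2}{\mu^2}\|d\|^2,\qquad
\Phi(w)\le\Big(1+\frac{4\rho}{\mu^2}+4(1+\chi)^2\Big)\rho\|d\|^2\le6(1+\chi)^2\rho\|d\|^2.
\end{equation}
The optimality condition also says that $\hat w=\Pi\big(\hat w-\alpha\nabla f(\hat w)+2\alpha\rho d\big)$. Since $\Pi$ is nonexpansive and $r(w)=\hat r+Td$,
\[
\|w^+-\hat w\|\le\|d-\alpha Qd-\alpha\zeta\|,\qquad
Q:=Z+\rho R+2\rho I,\quad\zeta:=T^\top(SS^\top-H)\hat r.
\]
Here $\rho I\preceq Q\preceq2I$, so $\|Qd\|^2\le2d^\top Qd$. Also $\E\zeta=0$, and $\E\|\zeta\|^2\le\|\hat r\|_H^2$ by \eqref{basic}. Using $\alpha\le1/4$, \eqref{env}, and $\alpha\rho\le\mu^2/32$, we obtain
\begin{align}
\E\|w^+-\hat w\|^2
&\le\|d\|^2-(2\alpha-4\alpha^2)\,\E[d^\top Qd]+2\alpha^2\|\hat r\|_H^2\notag\\
&\le\Big(1-\alpha\rho+\frac{16\alpha^2\rho^2}{\mu^2}\Big)\|d\|^2
\le\Big(1-\frac{\alpha\rho}2\Big)\|d\|^2.\label{onestep}
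\end{align}
By the second part of \eqref{env},
\[
\E\Phi(w^+)\le f(\hat w)+\rho\,\E\|w^+-\hat w\|^2\le\Phi(w)-\frac{\alpha\rho^2}2\|d\|^2
\le\Big(1-\frac{\alpha\rho}{12(1+\chi)^2}\Big)\Phi(w).
\]

It remains to compare $\Phi$ with the distance to $\X$. By \eqref{EB}, \eqref{Lip}, \eqref{slack}, and the Cauchy--Schwarz inequality,
\[
\mu^2\dist(x)^2\le\Big(\|\hat r\|_H+\big\|\hat z-|\hat x|\big\|+\sqrt2\|d\|\Big)^2
\le2\Big(1+\frac2\rho\Big)\Phi(w)\le\frac6\rho\Phi(w).
\]
At the start, $\Phi(w^0)\le f(w^0)=\frac12\|F(x^0)\|_H^2\le\dist(x^0)^2$. These estimates prove the stated bound.

Finally, \eqref{onestep} gives $\E\|w^+-w\|^2\le4\|d\|^2\le4\Phi(w)/\rho$. So $\sum_k\|w^{k+1}-w^k\|$ has finite expectation, and $x^k$ converges almost surely. The limit lies in $\X$ because $\E[\dist(x^k)^2]\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
The point $w^*=(x^*,|x^*|)$ minimizes $f$ over $\K$, and $r(w^*)=0$. Hence $w^*=\Pi(w^*-\alpha\rho Rw^*)$. Put $d=w-w^*$ and $\tau=\frac{\sigma-\beta}{\sigma+\beta}$. Since $Z^2\preceq Z$ and $R^2=I$,
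\begin{align*}
\E\|w^+-w^*\|^2&\le\E\|d-\alpha(Z+\rho R)d\|^2\\
&\le\|d\|^2-2\alpha\,d^\top(\bar Z+\rho R)d+2\alpha^2d^\top\bar Zd+2\alpha^2\rho^2\|d\|^2\\
&\le\|d\|^2-\alpha\,d^\top(\bar Z+2\rho R)d+2\alpha^2\rho^2\|d\|^2\\
&\le(1-2\alpha\rho\tau+2\alpha^2\rho^2)\|d\|^2.
\end{align*}
The last line is Theorem \ref{thm:PL}(ii) with $2\rho$ in place of $\rho$. We have $\rho\le\tau(\sigma+\beta)^2/4\le\tau$, so the factor is at most $1-\alpha\rho\tau$. The bound now follows from $\|w^0-w^*\|^2\le2\|x^0-x^*\|^2$. It is summable in $k$, which gives almost sure convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}
Fix sketches such that \eqref{event} holds for $j\le N$, with $Z_i=T^\top S_iS_i^\top T$. By Lemma \ref{lem:chernoff}, this event has probability at least $1-\delta$. It does not depend on $b$ or $x^0$. Note that $\Lambda\ge1$ and $4\Lambda/\mu^2\le N<8\Lambda/\mu^2$. We first bound the weight \eqref{W}.

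\begin{lemma}\label{lem:multi}
We have $T^\top W_\ell T\preceq I$ for each $\ell$, $T^\top WT\preceq2I$, and $W\succeq H/(16\Lambda L)$.
\end{lemma}

\begin{proof}
Let $G_\ell=T_\ell^\top T_\ell=\sum_{i\le2^\ell}Z_i$. Then $T^\top W_\ell T=G_\ell(I+G_\ell)^{-1}\preceq I$, which gives both upper bounds.

By (C1), $T$ has full row rank. For the lower bound it therefore suffices to prove
\begin{equation}\label{goal}
\|u\|_{\bar Z}\le4\sqrt{\Lambda L}\,\|Tu\|_W\qquad\text{for all }u\in\Range(T^\top).
\end{equation}
Fix such a $u$, and consider the quadratics
\[
\psi_\ell(v)=\|v\|_{G_\ell}^2+\|v-u\|^2.
\]
The minimizer of $\psi_\ell$ is $u_\ell=(I+G_\ell)^{-1}u$, and the minimum is $\varphi_\ell^2$, where $\varphi_\ell:=\|Tu\|_{W_\ell}$. We bound each term of
\[
u=(u-u_0)+\sum_{\ell=1}^{L-1}(u_{\ell-1}-u_\ell)+u_{L-1}.
\]

For the first term, $\bar Z\preceq I$ gives $\|u-u_0\|_{\bar Z}\le\varphi_0$.

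For the middle terms, the samples are nested, so $\psi_{\ell-1}\le\psi_\ell$. Hence
\[
\|u_\ell-u_{\ell-1}\|_{I+G_{\ell-1}}^2=\psi_{\ell-1}(u_\ell)-\psi_{\ell-1}(u_{\ell-1})\le\psi_\ell(u_\ell)=\varphi_\ell^2.
\]
By \eqref{event}, $\bar Z\preceq2^{2-\ell}\Lambda(I+G_{\ell-1})$. Thus $\|u_{\ell-1}-u_\ell\|_{\bar Z}\le2\sqrt\Lambda\,2^{-\ell/2}\varphi_\ell$.

The last term $u_{L-1}=u-G_{L-1}u_{L-1}$ lies in $\Range(T^\top)$. On this subspace $\|v\|_{\bar Z}\ge\mu\|v\|$, because $\sigma_m(H^{\frac12}T)\ge\sigma_m(H^{\frac12}A)\ge\mu$. So \eqref{event} with $j=N$ gives
\[
\|u_{L-1}\|_{\bar Z}^2\le\frac2N\varphi_{L-1}^2+\frac{2\Lambda}{N\mu^2}\|u_{L-1}\|_{\bar Z}^2
\le\frac2N\varphi_{L-1}^2+\frac12\|u_{L-1}\|_{\bar Z}^2.
\]
That is, $\|u_{L-1}\|_{\bar Z}\le2\cdot2^{-(L-1)/2}\varphi_{L-1}$.

Adding the three estimates yields $\|u\|_{\bar Z}\le4\sqrt\Lambda\sum_\ell2^{-\ell/2}\varphi_\ell$. Since $\sum_\ell2^{-\ell}\varphi_\ell^2=\|Tu\|_W^2$, the Cauchy--Schwarz inequality gives \eqref{goal}.
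\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $f=f_{W,1}$. By Lemma \ref{lem:multi}, $\nabla f$ is $3$-Lipschitz. Stack the vectors $y_{\ell,i}$ into $y_\ell$. The algorithm maintains $g_\ell=T_\ell^\top y_\ell$. Put $y_\ell^*(w)=C_\ell^{-1}U_\ell^\top r(w)$. Then
\begin{equation}\label{target}
\nabla f(w)=\sum_\ell2^{-\ell}T_\ell^\top y_\ell^*(w)+Rw,\qquad
\|y_\ell^*(w)-y_\ell^*(w')\|_{C_\ell}=\|T(w-w')\|_{W_\ell}\le\|w-w'\|.
\end{equation}
At the start of iteration $k$, let $w=w^k$ and define
\[
\epsilon_\ell=\|y_\ell-y_\ell^*(w)\|_{C_\ell},\qquad
\Theta=\sum_\ell2^{-\ell}\epsilon_\ell^2,\qquad
\Sigma=\sum_\ell4^{-\ell}\epsilon_\ell^2,\qquad
V=f(w)+\Theta.
\]
A superscript $+$ marks the same quantities one iteration later. In Steps 1--3, expectations are conditional on the current state. This state determines $w^+$, and hence $\Delta:=w^+-w$.

\emph{Step 1: the tracking errors.}
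Let $a=y_\ell^*(w^+)-y_\ell$. If index $i$ is chosen at level $\ell$, then $h=\frac12(C_\ell a)_i$, where the subscript denotes the $i$-th block. The $i$-th diagonal block of $C_\ell$ is $I+S_i^\top TT^\top S_i\preceq2I$. Therefore
\[
(\epsilon_\ell^+)^2\le\|a\|_{C_\ell}^2-2\langle(C_\ell a)_i,h\rangle+2\|h\|^2=\|a\|_{C_\ell}^2-\tfrac12\|(C_\ell a)_i\|^2.
\]
Put $p=2^{-\ell-1}$. We average over $i$, and use $C_\ell\succeq I$ and \eqref{target}, to get
\[
\E(\epsilon_\ell^+)^2\le(1-p)(\epsilon_\ell+\|\Delta\|)^2\le\Big(1-\frac p2\Big)\epsilon_\ell^2+\frac2p\|\Delta\|^2.
\]
The second inequality uses $(s+t)^2\le(1+p/2)s^2+(1+2/p)t^2$. Multiplying by $2^{-\ell}$ and summing over the levels gives
\begin{equation}\label{track}
\E\Theta^+\le\Theta-\tfrac14\Sigma+4L\|\Delta\|^2.
\end{equation}

\emph{Step 2: descent.}
The error in the gradient is $\zeta=\sum_\ell2^{-\ell}T_\ell^\top(y_\ell-y_\ell^*(w))$. Since $T_\ell T_\ell^\top\preceq C_\ell$, we have $\|\zeta\|\le\sum_\ell2^{-\ell}\epsilon_\ell\le\sqrt{L\Sigma}$. The projection step means that
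\begin{equation}\label{normal}
\nu:=-12L\Delta-\nabla f(w)-\zeta\in\mathcal N(w^+).
\end{equation}
As $w\in\K$, this implies $\langle\nu,\Delta\rangle\ge0$. Using $\sqrt{L\Sigma}\,\|\Delta\|\le\Sigma/8+2L\|\Delta\|^2$, we find
\[
f(w^+)\le f(w)-\big(12L-\tfrac32\big)\|\Delta\|^2+\|\zeta\|\|\Delta\|\le f(w)-8L\|\Delta\|^2+\tfrac18\Sigma.
\]
Adding \eqref{track} gives
\begin{equation}\label{descent}
\E V^+\le V-P,\qquad P:=\tfrac18\Sigma+4L\|\Delta\|^2.
\end{equation}

\emph{Step 3: contraction.}
By \eqref{normal}, the vector $e=\nabla f(w^+)+\nu$ satisfies $\|e\|\le15L\|\Delta\|+\sqrt{L\Sigma}$. The Cauchy--Schwarz inequality then gives $\|e\|^2\le(\frac{225}4+8)LP\le65LP$. Apply Theorem \ref{thm:PL}(i) at $w^+$ with $\gamma=1/(16\Lambda L)$ and $\rho=1$. Since $1+\chi\le2/\mu$,
\[
f(w^+)\le\frac{16\Lambda L+4}{\mu^2}\,\|e\|^2\le\frac{1300\Lambda L^2}{\mu^2}P.
\]
Also $\Theta\le N\Sigma$, so \eqref{track} gives $\E\Theta^+\le8NP\le64\Lambda P/\mu^2$. Thus $\E V^+\le KP$ with $K=1364\Lambda L^2/\mu^2$. By \eqref{descent}, $\E V^+\le K(V-\E V^+)$, and therefore
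\begin{equation}\label{contract}
\E V^+\le\Big(1-\frac1{K+1}\Big)V\le\Big(1-\frac{\mu^2}{1400\Lambda L^2}\Big)V.
\end{equation}

\emph{Step 4: return to the GAVE.}
Initially $y_\ell=0$, so $\Theta=\|r(w^0)\|_W^2$ and $V=\frac32\|r(w^0)\|_W^2$. Let $x^*$ be a solution nearest to $x^0$, and let $w^*=(x^*,|x^*|)$. By Lemma \ref{lem:multi}, the initial value of $V$ is at most $3\|w^0-w^*\|^2\le6\dist(x^0)^2$. At any iteration, \eqref{EB}, \eqref{Lip}, \eqref{slack}, and Lemma \ref{lem:multi} give
\[
\mu^2\dist(x)^2\le\Big(4\sqrt{\Lambda L}\,\|r(w)\|_W+\big\|z-|x|\big\|\Big)^2\le2(16\Lambda L+1)f(w)\le34\Lambda L\,V.
\]
Together with \eqref{contract}, this proves the stated bound. By \eqref{descent}, $4L\|\Delta\|^2\le V$. So the step lengths have summable expectations, and $x^k$ converges almost surely to a point of $\X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:original}}

\begin{proof}[Proof of (i)]
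For all $x\in\R^n$ and $y\in\R^m$,
\begin{equation}\label{mono}
\langle y,F(x+A^\top y)-F(x)\rangle\ge\|A^\top y\|^2-\langle|B^\top y|,|A^\top y|\rangle\ge(1-\omega)\|A^\top y\|^2.
\end{equation}
So $y\mapsto F(x^0+A^\top y)$ is continuous and strongly monotone, and it has exactly one zero. This gives $x^*$.

Write $x^k-x^*=A^\top y^k$, so that $y^{k+1}=y^k-\alpha S_kS_k^\top F(x^k)$. The sketches are bounded, since $\|S\|\le1/\sigma_m(A)$, and $F$ is Lipschitz. Hence $\|S_kS_k^\top F(x^k)\|_{H^{-1}}^2\le C_0\|A^\top y^k\|^2$ for some $C_0>0$ depending only on $A$, $B$, and $H$. For $\alpha\le\alpha_0:=(1-\omega)/C_0$, inequality \eqref{mono} gives
\begin{align*}
\E\big[\|y^{k+1}\|_{H^{-1}}^2\mid x^k\big]&\le\|y^k\|_{H^{-1}}^2-2\alpha\langle y^k,F(x^k)\rangle+\alpha^2C_0\|A^\top y^k\|^2\\
&\le\|y^k\|_{H^{-1}}^2-\alpha(1-\omega)\|A^\top y^k\|^2.
\end{align*}
The claim follows from $s\|y\|_{H^{-1}}\le\|A^\top y\|\le\|y\|_{H^{-1}}$.
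\end{proof}

\begin{proof}[Proof of (ii)]
Let $y$ attain the maximum that defines $\omega$. Choose $x^*\in\{-1,1\}^n$ with $x_j^*(A^\top y)_j(B^\top y)_j\ge0$ for all $j$. Put $D=\operatorname{diag}(x^*)$, $b=Ax^*-B|x^*|$, and $h=-(A-BD)A^\top y$. Then $\langle h,y\rangle=\omega-1>0$. The matrix
\[
H_0=I-\frac{hh^\top}{\|h\|^2}+\frac{yy^\top}{\langle h,y\rangle}
\]
is therefore positive definite, and $H_0h=y$. Take $S=\sqrt\gamma\,H_0^{\frac12}$ with $\gamma=\|H_0^{\frac12}A\|^{-2}$.

For $0\le t\le1$, the point $x(t)=x^*+tA^\top y$ lies in the closed orthant of $x^*$. So $F(x(t))=-th$, and one step of \eqref{RIM} maps $x(t)$ to $x((1+\alpha\gamma)t)$. For every $k$, the iteration started at $x((1+\alpha\gamma)^{-k})$ thus reaches $\bar x=x(1)\notin\X$ after $k$ steps.
\end{proof}

\begin{proof}[Proof of (iii)]
We start from the one-step inequality of \cite{XQH}. For $x^*\in\X$,
\[
2\langle A(x-x^*),HF(x)\rangle=\|F(x)\|_H^2+\|A(x-x^*)\|_H^2-\|B(|x|-|x^*|)\|_H^2\ge\|F(x)\|_H^2.
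\]
Also $\E[\|x^{k+1}-x^k\|^2\mid x^k]\le\alpha^2\|F(x^k)\|_H^2$. So $d_k=\dist(x^k)$ satisfies
\[
\E[d_{k+1}^2\mid x^k]\le d_k^2-\alpha(1-\alpha)\|F(x^k)\|_H^2.
\]
Summing over $k$ shows that $F(x^k)\to0$ almost surely.

The graph of $F^{-1}$ is a finite union of polyhedra, so $F^{-1}$ is locally upper Lipschitz at $0$ by \cite[Proposition 1]{Rob81}. That is, there are $\eta>0$ and $\kappa\in(0,1)$ such that $\kappa\dist(x)\le\|F(x)\|_H$ whenever $\|F(x)\|_H\le\eta$. Let $\theta=(1-\alpha(1-\alpha)\kappa^2)^{1/2}$.

Fix $j$. For $k\ge j$, let $\mathbf 1_k$ be the indicator of the event that $\|F(x^i)\|_H\le\eta$ for all $j\le i\le k$. Then $\E[d_{k+1}^2\mathbf 1_{k+1}]\le\theta^2\,\E[d_k^2\mathbf 1_k]$. As $F$ is Lipschitz, it follows that $\E[\|x^{k+1}-x^k\|^2\mathbf 1_k]=O(\theta^{2k})$. Hence, almost surely, for every rational $\theta'\in(\theta,1)$ and every $j$,
\[
\sum_{k\ge j}(\theta')^{-2k}\|x^{k+1}-x^k\|^2\,\mathbf 1_k<\infty.
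\]
Since $F(x^k)\to0$, there is almost surely a $j$ with $\mathbf 1_k=1$ for all $k\ge j$. So $\limsup_k\|x^{k+1}-x^k\|^{1/k}\le\theta$. The sequence therefore converges at the stated rate, and its limit is a zero of $F$.
\end{proof}

\end{document}
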